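# Bias Lower Bounds at Almost Every Curve for k-N-N Local Linear Smoothing in the Distance, under Regularly Varying Small Ball Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almanjahie, Kaid, Laksaci and Rachdi estimate a conditional density with a functional covariate by fitting a line in the distance to the query curve, and they argue that this lowers the order of the bias. We determine how far such a gain can go when the distance satisfies the triangle inequality and, as in their work, the small ball probabilities vary regularly with finite positive index. Let the conditional density be Hölder of order $b_1\le 1$ in the curve, and consider the bias due to smoothing over a ball of radius $h$. First, at almost every curve, this bias is $o(h^{b_1})$ either for all local polynomial fits in the distance (any degree, any nonnegative $C^1$ kernel on $[0,1]$) or for none. Second, if $b_1=1$ and the kernel belongs to a family containing the uniform and quadratic kernels, the local linear and local constant fits have the same bias exponent at almost every curve. Third, every radial bias profile of size $O(r^{b_1}/\log^5(1/r))$ occurs at almost every curve of some model. Hence the linear fit can gain a logarithm when $b_1=1$, and it can remove a bias of order $h$ completely when $b_1<1$.

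## 1. Introduction

Local linear smoothing is used in functional data analysis mainly to reduce bias. Its cheapest form regresses the responses on the distance $d(x,X_i)$ to the query curve $x$ and reports the intercept. Ref. [1] combines this fit with k-nearest neighbor (k-N-N) bandwidths to estimate a conditional density. It bounds the error uniformly in the numbers of neighbors (UNN), with a bias term $h^{b_1}$ at radius $h$.

Section 4 of [1] then assumes an expansion of the conditional density in powers of the distance. Under it, the linear fit has bias $O(h^2)$, while the local constant fit may have bias of order $h$. This comparison concerns one fixed curve. In prediction the query is itself drawn from the law of the covariate, so we ask whether a gain in order can occur with positive probability. We assume no expansion, and the bias may oscillate irregularly with $h$.

### 1.1. Related Works

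Fitting in a scalar locating function was introduced in [2] and extended to conditional densities in [3]. UNN bounds for local constant estimators appear in [4]. Ref. [5] expands the kernel bias assuming that the radial profile, which is the mean increment of the target at distance $r$, is differentiable at zero. Ref. [6] develops bias reduction from expansions of this type. In Euclidean space with a smooth design density, extrapolation in even powers of the distance improves the rate [7,8]. These works bound or expand the bias under assumptions that fix its form. We know of no earlier lower bound for a corrected fit in terms of the uncorrected one on a general metric space.

The closest results are in analysis. Shapiro [9] compares the errors of different kernels on $\mathbb R^d$, and Ash [10] compares generalized derivatives almost everywhere on the line. Both use translations. Wiener's Tauberian theorem [11] compares kernels at one point, but it needs a transform without zeros, and the local linear kernel is built to have a zero at the first order.

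On locally doubling length spaces, Adamowicz, Kijowski and Soultanis [12] show that a second-order bound on ball averages forces blow-ups to have the mean value property. We borrow from them, and from Preiss [13], the device of moving the center during a blow-up. Our Lemma 2 adapts the principle that a reversible random walk on a space of polynomial growth has zero speed [14].

### 1.2. Contribution

All three results concern regularly varying small ball probabilities with finite positive index.

- **Theorem 1.** For a $b_1$-Hölder model, at almost every curve, no nonzero signed kernel of bounded variation on $[0,1]$ removes a bias of order $h^{b_1}$ present in the plain ball average. This holds even if an oracle chooses the kernel. No condition of Wiener type is needed.
- **Theorem 2.** For $b_1=1$ and the kernels $(1-u^m)^q$ with $m\ge1$ and integer $q\ge0$, at almost every curve, the local linear bias is $O(h^s)$ exactly when the local constant bias is, for every $s>0$. For such models the gain in order described in [1] is confined to a null set.
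- **Theorem 3.** A power of a logarithm below the Hölder order, the radial profile can be prescribed freely. So Theorem 2 fails for every $b_1<1$.

### 1.3. Organization

Section 2 gives the setting and Section 3 the main results. Section 4 transfers them to the k-N-N estimators, and Section 5 concludes. The lemmas are proved in Section 6.

## 2. Methodology: Notations and Background

### 2.1. The Model and the Estimators

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$. The space $(\mathcal F,d)$ is separable and semi-metric: $d$ is symmetric and satisfies the triangle inequality, but it may vanish off the diagonal. Let $\mu$ be the law of $X$, $B(x,r)$ the closed ball, and $\zeta_x(r)=\mu(B(x,r))$. The conditional density is $f(y|x)$. We fix a compact set $S\subset\mathbb R$ and write $\|\cdot\|$ for the supremum over $y\in S$.

Let $h_k$ be the $k$-th smallest of the $d(x,X_i)$, and let $\flat_l$ be the $l$-th smallest of the $|y-Y_i|$. The estimator $\tilde f^{(p)}_{k,l}(y|x)$ is the intercept $a_0$ of the minimizer of
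$$\sum_{i=1}^n\Big(\flat_l^{-1}H\big((y-Y_i)/\flat_l\big)-\sum_{j=0}^p a_j\,d(x,X_i)^j\Big)^2K\big(d(x,X_i)/h_k\big).$$
We set it to zero if the minimizer is not unique. The estimator of [1] has $p=1$ and its competitor has $p=0$. We scale the support of $K$ to $[0,1]$, as in the numerical work of [1].

The *bias* $B^{(p)}(x,h)$ is the intercept of the population regression of $f(\cdot|X)-f(\cdot|x)$ on the same powers of $d(x,X)$, with weight $K(d(x,X)/h)$. It is a function of $y$. Lemma 6 shows that it is the part of the error caused by smoothing in the curve.

### 2.2. General Assumptions

**Assumption 1** (Regularity condition). For some $b_1,b_2\in(0,1]$ and $L>0$, and all arguments,
$$|f(y|x)-f(y'|x')|\le L\big(d(x,x')^{b_1}+|y-y'|^{b_2}\big).$$

**Assumption 2** (Functional regressor condition). The query $x$ is *regular*: $\zeta_x(r)>0$ for $r>0$, and there is $\gamma(x)\in(0,\infty)$ such that
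$$\zeta_x(ur)/\zeta_x(r)\to u^{\gamma(x)}\quad\text{as } r\to0,\text{ for all }u>0.\tag{1}$$

This follows from Assumption 1 of [1]. The limit $\tau$ there is monotone and multiplicative on $(0,1)$, so it is $0$, $1$ or a positive power. The two inequalities in that assumption exclude $0$ and $1$. By monotonicity, (1) is uniform in $u\in(0,1]$.

**Assumption 3** (Kernel condition). $K$ is nonnegative, $C^1$ and not identically zero on $[0,1]$, and it vanishes elsewhere. $H$ is a probability density that is $C^1$ on a compact interval and vanishes elsewhere.

**Assumption 4** (Smoothing parameter condition). The density of $Y$ is positive on $S$. The ranges $k_{1,n}\le k\le k_{2,n}$ and $l_{1,n}\le l\le l_{2,n}$ satisfy $k_{2,n}/n\to0$ and
$$e_n:=(l_{2,n}/n)^{b_2}+\sqrt{n\log n/(k_{1,n}l_{1,n})}\to0.$$

Assumption 4 is needed only for the estimators in Section 4.

Let $\mathcal W$ be the class of functions $w(v)=\int 1_{\{v\le u\}}\,\sigma(du)$, where $\sigma$ is a nonzero finite signed measure on $(0,1]$. Define
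$$A(x,h)=E\big[f(\cdot|X)-f(\cdot|x)\mid X\in B(x,h)\big],$$
$$B_w(x,h)=\frac{E\big[w(d(x,X)/h)\,(f(\cdot|X)-f(\cdot|x))\big]}{\zeta_x(h)}=\int A(x,uh)\,\frac{\zeta_x(uh)}{\zeta_x(h)}\,\sigma(du),\tag{2}$$
and set
$$\alpha(x)=\limsup_{h\to0}\frac{\|A(x,h)\|}{h^{b_1}},\qquad \beta_w(x)=\limsup_{h\to0}\frac{\|B_w(x,h)\|}{h^{b_1}}.$$

This class covers the polynomial fits. Let $\mathbf v(u)=(1,u,\dots,u^p)^{\top}$ and $\gamma=\gamma(x)$. By (1), the normalized Gram matrix converges to the positive definite matrix $\Sigma=\int_0^1K\mathbf v\mathbf v^{\top}\gamma u^{\gamma-1}du$. Hence, uniformly in $y$,
$$B^{(p)}(x,h)=B_w(x,h)+o(h^{b_1}),\qquad w=K\,\mathbf v(0)^{\top}\Sigma^{-1}\mathbf v\in\mathcal W.\tag{3}$$
Fixed affine combinations of such fits at proportional bandwidths have the same form.

Our quantities are continuous in $y$ and right-continuous in the radius. Suprema may therefore be taken over countable sets, and the sets of curves that they define are Borel.

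## 3. Main Results and Proofs

### 3.1. A Lower Bound at the Hölder Order

**Theorem 1.** *There is a function $\eta(\gamma,w,b_1,\varepsilon)>0$, independent of $(\mathcal F,d)$, $\mu$, $f$ and $S$, with the following property. Under Assumption 1, for $\mu$-almost every regular $x$, simultaneously for all $w\in\mathcal W$ and $\varepsilon>0$,*
$$\alpha(x)>\varepsilon L\quad\Longrightarrow\quad\beta_w(x)\ge\eta(\gamma(x),w,b_1,\varepsilon)\,L.$$
*In particular, at these curves, $\beta_w(x)=0$ if and only if $\alpha(x)=0$.*

**Proof of Theorem 1.** By (2), $\beta_w\le|\sigma|((0,1])\,\alpha$. We prove the displayed implication using Lemmas 1–3 below.

*Step 1: normalization.* Replace $d$ by the semi-metric $d^{b_1}$. This replaces $\gamma$ by $\gamma/b_1$ and $w(v)$ by $w(v^{1/b_1})$. After dividing by $L$, we may suppose that $b_1=L=1$, so that each $g_y=f(y|\cdot)$ is 1-Lipschitz. For a 1-Lipschitz $g$, put
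$$\psi_g(z,r)=r^{-1}E\big[g(X)-g(z)\mid X\in B(z,r)\big]\in[-1,1].$$
By (1) and (2), uniformly in $y$,
$$B_w(x,h)(y)/h=\int\psi_{g_y}(x,uh)\,u^{\gamma(x)+1}\sigma(du)+o(1).\tag{4}$$

Let $\mathcal K$ be the set of nonzero absolutely continuous signed measures $\kappa$ on $(0,1]$ with $\int u^{-1}|\kappa|(du)<\infty$. For $\kappa\in\mathcal K$, put
$$J_\kappa(x)=\limsup_{h\to0}\,\sup_{y\in S}\Big|\int\psi_{g_y}(x,uh)\,\kappa(du)\Big|.$$
Let $\kappa_{\gamma,w}$ be the multiplicative convolution of $u^{\gamma+1}\sigma(du)$ with the uniform law on $[1/2,1]$. Its Mellin transform is a product of two analytic functions, neither identically zero, so $\kappa_{\gamma,w}\in\mathcal K$. Averaging (4) over the bandwidths in $[h/2,h]$ gives
$$J_{\kappa_{\gamma(x),w}}(x)\le\beta_w(x).\tag{5}$$

*Step 2: one fixed $\kappa$.* Fix an integer $\Gamma\ge1$, a rational $\varepsilon\in(0,1)$ and $\kappa\in\mathcal K$. Take $M$ as in Lemma 2. Let $\eta_\kappa$ be given by Lemma 3 with $C_0=9\Gamma M$. We claim that, for almost every regular $x$ with $\gamma(x)\le\Gamma$,
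$$J_\kappa(x)<\eta_\kappa/2\quad\Longrightarrow\quad\alpha(x)\le\varepsilon.\tag{6}$$

By Egorov's theorem, the curves satisfying these hypotheses form, up to a null set, a countable union of Borel sets $E$ with two properties:

- the convergence (1) is uniform over the centers in $E$ and over $u\in(0,1]$;
- for some $h_0>0$, we have $|\int\psi_{g_y}(z,uh)\kappa(du)|\le\eta_\kappa/2$ for all $z\in E$, $y\in S$ and $h<h_0$.

Let $x\in E$ satisfy the conclusion of Lemma 2, and suppose that $\alpha(x)>\varepsilon$. There are $r_j\to0$ and functions $g_j=\pm g_{y_j}$ with $\psi_{g_j}(x,r_j)>\varepsilon$. For large $j$, Lemma 2 gives $z_j\in E\cap B(x,Mr_j)$ with $\psi_{g_j}(z_j,r_j)<\varepsilon/2$. Set
$$\Delta_j(t)=\psi_{g_j}(x,tr_j)-\psi_{g_j}(z_j,tr_j),\qquad t>0.$$
Then $|\Delta_j|\le2$ and $\Delta_j(1)>\varepsilon/2$.

We use $1-v^\gamma\le\Gamma(1-v)$ for $v\in[0,1]$. Lemma 1(a) and the first property of $E$ give
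$$\limsup_j|\Delta_j(t)-\Delta_j(t')|\le2(2\Gamma+1)\,|\log(t/t')|.$$
For $t\ge2M$, Lemma 1(b) gives
$$\limsup_j|\Delta_j(t)|\le\frac{4(t+M)}{t}\cdot\frac{2\Gamma M}{t+M}+\frac Mt\le\frac{C_0}{t}.$$

A subsequence converges at every rational $t$, and hence at every $t$ by the first estimate. Its limit $\Delta$ satisfies (7). Dominated convergence and the second property of $E$ give $|\int\Delta(ut)\kappa(du)|\le\eta_\kappa$ for all $t$. Since $\Delta(1)\ge\varepsilon/2$, this contradicts Lemma 3 and proves (6).

*Step 3: all kernels.* The set $\mathcal K$ is separable in total variation. For each $(\Gamma,\varepsilon)$, cover it by countably many of the open balls with center $\kappa$ and radius $\eta_\kappa/4$. This choice does not involve the model. Discard the null sets of (6) for all these centers and all $(\Gamma,\varepsilon)$.

Given $(\gamma,w,\varepsilon)$, take $\Gamma=\lceil\gamma\rceil$ and the first center $\kappa$ whose ball contains $\kappa_{\gamma,w}$. Set $\eta=\eta_\kappa/4$. If $\gamma(x)=\gamma$ and $\beta_w(x)<\eta$, then (5) and $|\psi|\le1$ give $J_\kappa(x)<\eta_\kappa/2$. Thus $\alpha(x)\le\varepsilon$. For a general $\varepsilon>0$, use a smaller rational in $(0,1)$. □

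**Lemma 1.** *Let $g$ be 1-Lipschitz, and let $x,z$ be regular.*

*(a) If $0<r<r'$, then*
$$|\psi_g(z,r)-\psi_g(z,r')|\le2\Big(1-\frac{\zeta_z(r)}{\zeta_z(r')}\Big)+1-\frac r{r'}.$$

*(b) If $d(x,z)\le\delta<r$, then*
$$|\psi_g(x,r)-\psi_g(z,r)|\le\frac{4(r+\delta)}r\Big(1-\frac{\zeta_x(r-\delta)}{\zeta_x(r+\delta)}\Big)+\frac\delta r.$$

**Lemma 2.** *Let $E$ be a Borel set of regular curves with $\gamma\le\Gamma$. Let $\varepsilon\in(0,1)$, and let $M$ be a positive integer with $(1+\varepsilon/4)^M>(2M+4)^{2\Gamma}$. For almost every $x\in E$ there is $r_0>0$ such that, for every $r<r_0$ and every 1-Lipschitz $g$, some $z\in E\cap B(x,Mr)$ has $\psi_g(z,r)<\varepsilon/2$.*

**Lemma 3.** *Let $\kappa\in\mathcal K$ and $C_0,\varepsilon>0$. There is $\eta_\kappa>0$ such that $|\Delta(1)|<\varepsilon/2$ whenever $\sup_{t>0}|\int\Delta(ut)\kappa(du)|\le\eta_\kappa$ and, for all $t,t'>0$,*
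$$|\Delta(t)|\le C_0\min(1,1/t),\qquad|\Delta(t)-\Delta(t')|\le C_0|\log(t/t')|.\tag{7}$$

The decay in (7) is what replaces Wiener's condition. The bias at one curve need not decay in this way, but the difference between two nearby curves does.

### 3.2. Comparison at Every Order

Put
$$\Omega_p(h)=\sup_{0<t\le h}\|B^{(p)}(x,t)\|/t.$$

**Theorem 2.** *Let Assumption 1 hold with $b_1=1$. Let $K(u)=(1-u^m)^q$ on $[0,1]$, where $m\ge1$ and $q\ge0$ is an integer. For $\mu$-almost every regular $x$ and all sufficiently small $h$,*
$$C^{-1}\Omega_1(h)\le\Omega_0(h)\le C\sum_{i\ge0}\Omega_1(2^{-i}h),\tag{8}$$
*where $C$ depends only on $K$ and $\gamma(x)$. Consequently, for every $s>0$,*
$$\|B^{(1)}(x,h)\|=O(h^s)\iff\|B^{(0)}(x,h)\|=O(h^s).$$

The family contains the uniform, triangular, biweight and tricube kernels, and the quadratic kernel used in [1].

**Proof of Theorem 2.** Write $R=d(x,X)$ and $G=f(y|X)-f(y|x)$, and set
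$$P_j(h)=E[K(R/h)R^j],\qquad T_j(h)=E[K(R/h)R^jG],\qquad Q=T_0/P_1.$$
For small $h$, $Q$ is well defined and $|Q|\le L$. We have
$$B^{(0)}=Q\,\frac{P_1}{P_0},\qquad B^{(1)}=\frac{P_2T_0-P_1T_1}{P_0P_2-P_1^2}.$$
Lemma 4 below, applied with $v=R/h$, gives
$$\frac{T_1(h)}h=T_0(h)-\int_0^1T_0(uh)\pi(u)\,du,\qquad\frac{P_2(h)}h=P_1(h)-\int_0^1P_1(uh)\pi(u)\,du.$$
Substitution yields the exact identity
$$B^{(1)}(x,h)/h=c(h)\int_0^1\big(Q(uh)-Q(h)\big)\,\nu_h(du).\tag{9}$$
Here $\nu_h$ is the probability measure proportional to $P_1(uh)\pi(u)\,du$, and
$$c(h)=\frac{P_1(h)\int_0^1P_1(uh)\pi(u)\,du}{P_0(h)P_2(h)-P_1(h)^2}.$$

By (1), $P_j(h)\sim h^j\zeta_x(h)\int_0^1K(u)\gamma u^{j+\gamma-1}du$. Also $P_1(uh)/P_1(h)$ is at most one and tends to $u^{\gamma+1}$. Hence $c(h)$, $P_1/(hP_0)$ and $\nu_h((0,1/2])$ have positive finite limits that depend only on $K$ and $\gamma$. Let $\delta$ be half the last limit.

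Put $Q^*(h)=\sup_{t\le h}\|Q(t)\|$. Then $\Omega_0\asymp Q^*$, and (9) gives $\Omega_1\le CQ^*$. Solving (9) for $Q(t)$ at each $t\le h$ also gives
$$Q^*(h)\le C\Omega_1(h)+\delta Q^*(h/2)+(1-\delta)Q^*(h).$$
So $Q^*(h)\le Q^*(h/2)+C\delta^{-1}\Omega_1(h)$, and by iteration
$$Q^*(h)\le Q^*(0+)+C\delta^{-1}\sum_{i\ge0}\Omega_1(2^{-i}h).$$

If the series diverges, there is nothing to prove. If it converges, then $\|B^{(1)}\|=o(h)$. Theorem 1 and (3) then give $\|B^{(0)}\|=o(h)$, that is, $Q^*(0+)=0$. This proves (8).

The equivalence for $s>1$ follows by summing a geometric series. For $s\le1$ both bounds always hold. □

**Lemma 4.** *For each kernel in Theorem 2 there is a continuous function $\pi$ on $[0,1]$, positive on $(0,1]$, such that*
$$(1-v)K(v)=\int_0^1K(v/u)\pi(u)\,du\quad\text{for all }v\ge0.$$

### 3.3. Arbitrary Profiles below the Hölder Order

Let $\phi$ be the standard normal density.

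**Theorem 3.** *Let $b_1\in(0,1]$, and let $\xi$ be a Borel function with $\xi(r)=O(r^{b_1}/\log^5(1/r))$ as $r\to0$. There are a compact metric space, a law $\mu$ and a conditional density satisfying Assumption 1 with exponents $(b_1,1)$, with the following property. For $\mu$-almost every $x$ there is $r_x>0$ such that $\zeta_x(r)=r^{10}$ for $r<r_x$ and*
$$E\big[f(y|X)-f(y|x)\mid d(x,X)=r\big]=\xi(r)\,\phi(y)\sin y$$
*for almost every $r<r_x$ and all $y$.*

By the Banach–Mazur theorem, the space can be taken to be a set of continuous curves with the uniform distance.

**Proof of Theorem 3.** We start with a function whose ball averages are eventually exact at almost every point. We then deform the balls, on rare sets, to produce the prescribed bias.

*Step 1: the space.* Let $\mathcal F=\{0,1\}^{\mathbb N}\times(\mathbb R/\mathbb Z)$, with fair independent digits and an independent uniform second coordinate. For $x=(a,t)$ and $x'=(a',t')$, let $\rho(a,a')=2^{-i}$, where $i$ is the number of initial digits shared by $a$ and $a'$. With $|t-t'|$ the distance on the circle, put
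$$D_0(x,x')=\rho(a,a')+|t-t'|,\qquad Z(r)=2\int(r-\rho(a,a'))_+\,da',\qquad\Lambda=Z^{1/10}.$$
The function $Z$ does not depend on $a$. It satisfies $Z(r)\asymp r^2$ on $(0,2]$, and $Z'(r)=2P(\rho\le r)\le2r$ almost everywhere.

Let $\vartheta=b_1/5$ and $N_j=j+\lceil2\log_2j\rceil$. Define
$$\chi_j(a)=(-1)^{a_{N_j+1}}\,1\{a_{j+1}=\dots=a_{N_j}=0\},\qquad g(x)=\sum_{j\ge j_0}2^{-\vartheta N_j}\chi_j(a),$$
$$\Phi(r)=\tfrac12\int_0^r\xi(\Lambda(v))Z'(v)\,dv,\qquad\theta_j(r)=\big(1-|\log_2r+j-2|\big)_+,$$
and $\lambda_j=2^{(1+\vartheta)N_j}\theta_j\Phi$. The function $\theta_j$ is supported in $[2^{1-j},2^{3-j}]$. At most two of the $\theta_j$ are nonzero at any point, and $\sum_{j\ge j_0}\theta_j(r)=1$ for small $r>0$.

For small $r$, we have $|\Phi(r)|+r|\Phi'(r)|\le Cr^{2+\vartheta}\log^{-5}(1/r)$ almost everywhere. Since $2^{N_j-j}\le2j^2$,
$$2^{N_j}|\lambda_j|+|\lambda_j'|\le Cj^{2(2+\vartheta)-5}\to0.\tag{10}$$
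Choose $j_0$ so large that this bound is at most $1/16$ for $j\ge j_0$, and that $|g|\le1/2$. Set
$$F_{a,a'}(r)=r+\sum_{j\ge j_0}\lambda_j(r)\big(\chi_j(a)+\chi_j(a')\big)1\{\rho(a,a')\le2^{-j}\}.$$
This is a bijection of $[0,\infty)$ with slope between $3/4$ and $5/4$. Finally, put
$$D(x,x')=F_{a,a'}^{-1}(D_0(x,x')),\qquad d=\Lambda(D),\qquad f(y|x)=\phi(y)\big(1+g(x)\sin y\big).$$
By Lemma 5 below, $(\mathcal F,d)$ is a compact metric space and Assumption 1 holds.

*Step 2: the balls.* Since $P(\chi_j\ne0)\le j^{-2}$, almost every $a$ has $\chi_j(a)=0$ for all large $j$. Fix such an $x=(a,t)$, and let $I_j=\{a':\rho(a,a')\le2^{-j}\}$.

If a term of the sum defining $F_{a,a'}(r)$ is nonzero, then $\rho(a,a')\le r/2\le F_{a,a'}(r)$. So for small $r$, the section of $\{D(x,\cdot)\le r\}$ above $a'$ has length
$$2(r-\rho(a,a'))_++2\sum_{j\ge j_0}\lambda_j(r)\chi_j(a')1_{I_j}(a').\tag{11}$$
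Since $\int_{I_j}\chi_j=0$, this ball has measure $Z(r)$. With $h=\Lambda(r)$, this says that $\zeta_x(h)=h^{10}$.

*Step 3: the averages.* For large $i$, we have $\int_{I_i}(g-g(x))=0$. Indeed, the terms of $g$ with $N_j<i$ are constant on $I_i$. The other terms have mean zero on $I_i$ and vanish at $a$. Because $(r-\rho)_+=\int_0^r1\{\rho\le v\}\,dv$, the first term of (11) contributes nothing to the integral of $g-g(x)$.

For $i\ne j$, integrating the later of the two sign digits gives $\int_{I_j}\chi_i\chi_j=0$. Also $\int_{I_j}\chi_j^2=2^{-N_j}$. Therefore
$$\int_{B(x,h)}(g-g(x))\,d\mu=2\sum_{j\ge j_0}\lambda_j(r)2^{-(1+\vartheta)N_j}=2\Phi(r)=\int_0^h\xi(u)\,10u^9\,du$$
for all small $h$. This identifies the conditional expectation. □

**Lemma 5.** *In this construction, $d$ is a metric, $d\asymp D_0^{1/5}$, and $|g(x)-g(x')|\le C\,d(x,x')^{b_1}$.*

## 4. Discussion of the Main Results and Their Consequences

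### 4.1. The UNN Rate

Let $t_n=\zeta_x^{-1}(k_{2,n}/n)$, using the generalized inverse. With $k$ and $l$ in the ranges of Assumption 4, put
$$U_n^{(p)}=\sup_{k,l}\big\|\tilde f^{(p)}_{k,l}(\cdot|x)-f(\cdot|x)\big\|.$$
Theorem 1 of [1] states that $U_n^{(1)}=O(t_n^{b_1})+O_{a.co.}(e_n)$. Here $W_n=O_{a.co.}(e_n)$ means that $\sum_nP(|W_n|>Ce_n)<\infty$ for some $C$.

**Corollary 1.** *Under Assumptions 1, 3 and 4, the following statements hold for almost every regular $x$.*

*(a) Suppose that $k_{2,n+1}/k_{2,n}\to1$ and $e_n=o(t_n^{b_1})$. If $\alpha(x)>0$, then $\limsup_nt_n^{-b_1}U_n^{(p)}>0$ almost surely, for every $p$ and $K$. If $\alpha(x)=0$, then $U_n^{(p)}=o(t_n^{b_1})$ almost surely, for every $p$ and $K$.*

*(b) In the setting of Theorem 2, if $\|B^{(1)}(x,h)\|=O(h^s)$, then $U_n^{(0)}=O(t_n^s)+O_{a.co.}(e_n)$.*

**Proof of Corollary 1.** The upper bounds follow from (3), Theorems 1 and 2, and Lemma 6 below.

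For the lower bound, (1) gives $t_{n+1}/t_n\to1$, and Lemma 6 gives $h_{k_{2,n}}/t_n\to1$ almost surely. So every small $h$ is within a factor $1+o(1)$ of some $h_{k_{2,n}}$. By (4) and Lemma 1(a), applied to $d^{b_1}$, changing $h$ by such a factor changes $B_w(x,h)$ by $o(h^{b_1})$. Hence $\limsup_nt_n^{-b_1}U_n^{(p)}\ge\beta_w(x)$ for the $w$ in (3), and Theorem 1 applies. □

**Lemma 6.** *Under Assumptions 1–4, outside events with summable probabilities, $h_{k_{2,n}}/t_n\to1$ and*
$$\sup_{k,l}\big\|\tilde f^{(p)}_{k,l}(\cdot|x)-f(\cdot|x)-B^{(p)}(x,h_k)\big\|\le Ce_n.$$

With $s=2$, part (b) says that, in the setting of Theorem 2, the local constant estimator shares the improved covariate bias of [1] at almost every curve where that bias bound holds.

### 4.2. Examples

In these examples $S$ contains a point with $\sin y\ne0$.

**The null set cannot be removed.** Let $X$ be uniform on $[0,1]$, and let $f(y|x)=\phi(y)(1+\tfrac12x\sin y)$. At $x=0$, the linear fit has zero bias and the constant fit has bias of order $h$.

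**The lower bound can apply with probability one.** Let $X=1_{[0,T]}$ with $T$ uniform on $[0,1]$. The $L^2$ distance is $|T-T'|^{1/2}$, so $\gamma=2$. Take $f(y|t)=\phi(y)(1+g(t)\sin y)$, where
$$g(t)=\sum_{j\ge2}a_j\cos(t/a_j^2),\qquad a_j=2^{-j!}.$$
Assumption 1 holds with $b_1=1$, because $\sum_j\min(2a_j,|t-t'|/a_j)\le C|t-t'|^{1/2}$.

The ball of radius $\sqrt\pi\,a_j$ covers one full period of the $j$-th term. The average of $g-g(t)$ over it is therefore $-a_j\cos(t/a_j^2)+o(a_j)$. By the Riemann–Lebesgue lemma, $\cos^2(t/a_j^2)$ tends to zero only on a null set. So $\alpha>0$ almost everywhere, and no degree or kernel gives bias $o(h)$.

**The sum in (8) is sharp.** Apply Theorem 3 with $b_1=1$ and $\xi(r)=r\ell(r)$, where $\ell(r)=\log^{-5}(1/r)$. Then $\|B^{(0)}\|\asymp h\log^{-5}(1/h)$ almost everywhere. The linear fit annihilates the profile $r\mapsto r\ell(h)$, and
$$|\ell(uh)-\ell(h)|\le5\log(1/u)\log^{-6}(1/h)\qquad(0<u\le1).$$
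Hence $\|B^{(1)}\|=O(h\log^{-6}(1/h))$. The linear fit gains a logarithm, and the two sides of the right inequality in (8) have the same order.

**The condition $b_1=1$ is necessary in Theorem 2.** For any $b_1<1$, apply Theorem 3 with $\xi(r)=r$. At almost every curve, $B^{(1)}(x,h)=0$ for all small $h$, whereas $\|B^{(0)}(x,h)\|\asymp h$. By Lemma 6, $U_n^{(1)}=O_{a.co.}(e_n)$, so the first term of the bound in [1] disappears.

## 5. Conclusions and Perspectives

Under regular variation, and for the kernels of Theorem 2, a line fitted in the distance can gain a power of $h$ with positive probability, in some $b_1$-Hölder model, if and only if $b_1<1$. At the Hölder order itself, no polynomial fit in the distance gains in order outside a null set.

These results concern orders at a fixed typical curve. They do not exclude gains in constants or in finite samples, such as those reported in [1], and they do not compare integrated errors. They also do not cover signed locating functions or rapidly varying small ball probabilities, such as those of Brownian motion. An explicit form of $\eta$, and the best logarithmic factor in Theorem 3, remain to be found.

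## 6. Proofs of the Intermediate Results

**Proof of Lemma 1.** Let $P$ be a subset of positive measure of a ball $B$ of radius $r'$. Since $g$ oscillates by at most $2r'$ on $B$, its averages over $P$ and $B$ differ by at most $2r'(1-\mu(P)/\mu(B))$.

For (a), take $P=B(z,r)$ and $B=B(z,r')$, divide by $r'$, and use $|\psi_g(z,r)|\le1$.

For (b), both $B(x,r)$ and $B(z,r)$ lie between $B(x,r-\delta)$ and $B(x,r+\delta)$. Compare each with the largest ball, and use $|g(x)-g(z)|\le\delta$. □

**Proof of Lemma 2.** We first recall why almost every $x\in E$ satisfies
$$\mu(B(x,r)\setminus E)=o(\zeta_x(r)).\tag{12}$$
Fix $\delta>0$ and an open set $O\supset E$. Consider the points of $E$ where $\limsup_{r\to0}\mu(B(x,r)\setminus E)/\zeta_x(r)>\delta$. By (1), each is the center of a ball $B\subset O$ of radius at most one with $\mu(B\setminus E)>\delta\mu(B)$ and $\mu(5B)\le6^\Gamma\mu(B)$. The $5r$-covering lemma bounds the measure of these points by $6^\Gamma\delta^{-1}\mu(O\setminus E)$, which can be made arbitrarily small.

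Now let $x$ satisfy (12), and suppose that $\psi_g(z,r)\ge\varepsilon/2$ on $E\cap B(x,Mr)$. Put $B_j=B(x,jr)$ and $V_j=\int_{B_j}\zeta_z(r)\,\mu(dz)$. For $1\le j\le M$,
$$\int_{B_j}\psi_g(z,r)\zeta_z(r)\,\mu(dz)=\int_{B_j}\int_{B(z,r)}\frac{g(z')-g(z)}r\,\mu(dz')\mu(dz)\le V_{j+1}-V_j.$$
Indeed, the pairs with both points in $B_j$ cancel by antisymmetry. In the remaining pairs $z'\in B_{j+1}\setminus B_j$, and the integrand is at most one.

The left side is at least
$$(\varepsilon/2)V_j-2\mu(B_M\setminus E)\,\zeta_x((M+1)r).$$
By (1) and (12), the subtracted term is $o(\zeta_x(r/2)^2)$, independently of $g$. Also $V_j\ge V_1\ge\zeta_x(r/2)^2$. So $V_{j+1}\ge(1+\varepsilon/4)V_j$ for small $r$, and
$$(1+\varepsilon/4)^M\le\frac{V_{M+1}}{V_1}\le\frac{\zeta_x((M+2)r)^2}{\zeta_x(r/2)^2}.$$
The right side tends to $(2M+4)^{2\gamma(x)}$. For small $r$, this contradicts the choice of $M$. □

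**Proof of Lemma 3.** Suppose the lemma is false. The Arzelà–Ascoli theorem and dominated convergence then give a function $\Delta$ satisfying (7), with $|\Delta(1)|\ge\varepsilon/2$ and $\int\Delta(ut)\kappa(du)=0$ for all $t$.

By (7), $\hat\Delta(s)=\int_0^\infty\Delta(t)t^{s-1}dt$ converges absolutely and is analytic on the strip $0<\operatorname{Re}s<1$. Fubini's theorem gives
$$\hat\Delta(s)\int u^{-s}\kappa(du)=0$$
on this strip. The second factor is analytic. It is not identically zero, because on $\operatorname{Re}s=1/2$ it is the Fourier transform of a nonzero finite measure in the variable $\log u$. Hence $\hat\Delta\equiv0$. Fourier uniqueness and continuity give $\Delta\equiv0$, a contradiction. □

**Proof of Lemma 4.** For $\operatorname{Re}s>0$,
$$\hat K(s)=\int_0^1K(v)v^{s-1}dv=\frac{q!\,m^q}{\prod_{j=0}^q(s+jm)}.$$
Partial fractions give
$$\frac{\hat K(s+1)}{\hat K(s)}=1-\sum_{j=0}^q\frac{c_j}{s+jm+1},\qquad c_j=\prod_{0\le i\le q,\ i\ne j}\Big(1-\frac1{(i-j)m}\Big).$$
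Since $m\ge1$, every $c_j$ is nonnegative and $c_q>0$. Put $\pi(u)=\sum_jc_ju^{jm}$. Both sides of the claimed identity are continuous on $[0,\infty)$ and have Mellin transform $\hat K(s)-\hat K(s+1)$, so they are equal. For the quadratic kernel, $\pi(u)=(1+3u^2)/2$. □

**Proof of Lemma 5.** The function $D$ is symmetric, and $\frac45D_0\le D\le\frac43D_0\le2$. Hence $d\asymp D_0^{1/5}$. If $\rho(a,a')=2^{-i}$, only the terms of $g$ with $N_j\ge i$ can differ at $a$ and $a'$. So $|g(x)-g(x')|\le C2^{-\vartheta i}\le C'd(x,x')^{b_1}$.

It remains to prove the triangle inequality. The $j$-th terms of $F_{a,a'}$ and $F_{a,a''}$ agree if $\rho(a',a'')<2^{-N_j}$. Otherwise, by (10), they differ by at most $4|\lambda_j|\le\rho(a',a'')/4$. At most two terms are present at any $r$, so $|F_{a,a'}-F_{a,a''}|\le\rho(a',a'')/2$. The lower bound on the slope then gives
$$|D(x,x')-D(x,x'')|\le\tfrac43\cdot\tfrac32\,D_0(x',x'')\le\tfrac52\,D(x',x'').\tag{13}$$

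Next, $Z(r)\ge rP(\rho\le r/2)\ge\frac r2P(\rho\le r)$, so $rZ'(r)\le4Z(r)$ almost everywhere. Thus $\Lambda(r)/r^{2/5}$ is nonincreasing, and so is $\Lambda(r)/r$.

Let two sides of a triangle have $D$-lengths $0<u\le v$. By (13), the third has $D$-length at most $v+5u/2$. Its $d$-length is therefore at most
$$\Lambda(v+5u/2)\le\Lambda(v)\Big(1+\frac{5u}{2v}\Big)^{2/5}\le\Lambda(v)\Big(1+\frac uv\Big)\le\Lambda(v)+\Lambda(u).\qquad\square$$

**Proof of Lemma 6.** Put $R_i=d(x,X_i)$. Let $P$ be the law of $(R_i,Y_i)$ and $P_n$ the empirical law. We use the following consequence of the relative Vapnik–Chervonenkis inequalities ([15], Theorem 5.1). With probability $1-O(n^{-2})$, every product $I$ of two intervals satisfies
$$|P_n(I)-P(I)|\le C\Big(\sqrt{P(I)\log n/n}+\log n/n\Big).\tag{14}$$
We work on this event.

Assumption 4 implies that $k_{1,n}/\log n$ and $l_{1,n}/\log n$ tend to infinity. By (1), $\zeta_x(0)=0$ and $\zeta_x(h-)/\zeta_x(h)\to1$. Hence (14) gives $\zeta_x(h_k)=(1+o(1))k/n$ uniformly in $k$, and so $h_{k_{2,n}}/t_n\to1$.

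The densities $f(\cdot|z)$ are uniformly Hölder and therefore uniformly bounded. The density of $Y$ is thus bounded and continuous, and it is positive on $S$. Applying (14) again gives $\flat_l\asymp l/n$, uniformly in $l$ and $y\in S$.

Each $u^jK(u)$, and also $H$, is a signed mixture, of finite total variation, of indicators of intervals inside a fixed compact interval. For $u^jK(u)$ that interval is $[0,1]$. So (14) applies, uniformly over $y\in S$ and all $h,\flat$ in the ranges just found, to
$$\frac1{n\zeta_x(h)}\sum_iK\Big(\frac{R_i}h\Big)\Big(\frac{R_i}h\Big)^j\quad\text{and}\quad\frac1{n\zeta_x(h)\flat}\sum_iK\Big(\frac{R_i}h\Big)\Big(\frac{R_i}h\Big)^jH\Big(\frac{y-Y_i}\flat\Big).$$
The rectangles involved have probabilities at most $\zeta_x(h)$ and $C\zeta_x(h)\flat$, respectively. Both expressions therefore differ from their means by $O(e_n)$.

By Assumption 1, the mean of the second expression is
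$$\zeta_x(h)^{-1}E\big[K(R_1/h)(R_1/h)^jf(y|X_1)\big]+O(\flat^{b_2}).$$
The empirical normal equations thus differ by $O(e_n)$ from the population equations for $f(y|X)$. The latter have bounded right-hand sides, and their matrix tends to the invertible matrix $\Sigma$. Their intercept is $f(y|x)+B^{(p)}(x,h)(y)$. Taking $h=h_k$ and $\flat=\flat_l$ completes the proof. □
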